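# Sublinear Quantum Motif Clustering Needs Almost Linearly Many Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer with logarithmically many qubits and a large classical memory can spectrally cluster a graph using far fewer queries than the graph has edges. We show that this fails for motif clustering. For every $\epsilon>0$ there is a fixed two-anchor-node motif such that clustering $m$-edge graphs with $m^{1-\epsilon}$ qubits requires $\Omega(m)$ queries. The bound allows unlimited classical memory that can be read in superposition, sorted adjacency lists, and a polynomial approximation factor. It is caused by the shortage of qubits: for some $c>0$, the same graphs can be clustered with $O(m^{1-c})$ queries and qubits. The proof assigns a smoothed weight to each classical measurement record, and shows that planting one more occurrence of the motif, on average, barely lowers the weight of any record.

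## 1 Introduction

Communities in a network are often better described by small recurring subgraphs, called *motifs*, than by single edges. Benson, Gleich and Leskovec [BGL16] find such communities by joining the designated *anchor nodes* of each occurrence of a motif and clustering the resulting *motif graph*. Cade, Labib and Niesen [CLN21] gave three quantum algorithms for this task, built from Grover search, quantum counting and the sparsification algorithm of Apers and de Wolf [AdW22]. Jiang and Peng [JP26] later gave algorithms for triangles.

The three algorithms of [CLN21] need few qubits, since their large data structures are classical. For ordinary clustering, a machine of this kind does not even have to read the graph. With $n$ vertices and maximum degree $d$, the algorithm of [AdW22] makes $\tilde O(n\sqrt d)$ queries and uses $O(\log n)$ qubits. We ask whether motif clustering behaves in the same way. *How many qubits does it take to cluster by a motif with $o(nd)$ queries?*

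As an example, think of a transaction network in which a suspicious operation consists of $k$ payments. Every two payers are funded from a common source, and every two recipients forward the money to a common destination. Incomplete groups of such payments occur everywhere, and only complete groups affect the clustering. A classical table of previously seen payments helps to find just the groups that meet the table. A table held in superposition can be used repeatedly to find different groups.

In this paper we prove that, for this motif, the large quantum table cannot be avoided. Unless the quantum memory is nearly as large as the graph, reading the whole graph is optimal up to a constant factor.

Known lower bounds for sparsification [AdW22], triangle listing [CMY26] and subgraph detection [GZ26] do not restrict memory, and are polynomially smaller than the input size. The time-space tradeoffs of [KŠdW07, HM23, HHL26, GJX26] count classical and quantum memory together. Hao, Huang and Liu [HHL26] point out the lack of a general method for distinguishing the two, the exceptions being streaming, conditional results and tailored constructions. Memory lower bounds have also been obtained for collision finding and element distinctness [MZ26, Col26]. For element distinctness, however, any polynomial number of qubits already gives a polynomial speedup [Amb07]. Lower bounds for hybrid algorithms [HLS24, AGK26] allow free classical memory but restrict the coherence time, which we do not. We know of no earlier problem whose polynomial query speedup was shown to vanish entirely with free classical memory and almost linearly many qubits.

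**Organisation.** Sections 2 and 3 define the model and the motif, and Section 4 states the results. Section 5 constructs the hard graphs, and Section 6 proves the lower bound. The Appendix contains the algorithm that uses many qubits.

## 2 Preliminaries

### 2.1 Notation

Graphs are directed and unweighted, and degrees count both in- and out-neighbours. We put $[k]=\{1,\dots,k\}$. The motif is fixed, implicit constants may depend on it, and $\tilde O$ hides factors polylogarithmic in $n$. Logarithms are natural.

### 2.2 Query and memory complexity

All degrees are known. A query coherently returns a chosen entry of a chosen adjacency list, consisting of a neighbour and the direction of the connection. Lists are sorted according to a fixed order of the vertices.

An *algorithm with $S$ qubits* has an $S$-qubit register, which includes the query registers, and a classical record of unlimited length. Before and after each query it may apply any quantum instrument with finitely many outcomes. The instrument may depend arbitrarily on the record, and its outcome is appended to the record. The output is a function of the final record.

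Reading a classical table in superposition is a unitary determined by the record. The model therefore includes a quantum-read, classical-write memory (QRAM) of any size. We charge only for queries, so our lower bound also applies to run-time.

## 3 Motif clustering

### 3.1 The motif graph

We follow [BGL16, CLN21]. A motif $M$ is a connected graph with a set of anchor nodes, here always two. An *instance* of $M$ in $G$ is a copy of $M$, identified by its vertex set and anchor set. Copies must be induced for a *structural* motif and need not be for a *functional* one. Our results hold under both conventions.

In the motif graph, the weight of $\{u,v\}$ is the number of instances with anchors $u$ and $v$. We discard its isolated vertices. A bipartition $(W,\overline W)$ of the remaining vertices has

$$\operatorname{RatioCut}(W,\overline W)=\operatorname{cut}(W)\left(\frac1{|W|}+\frac1{|\overline W|}\right),$$

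where $\operatorname{cut}(W)$ is the total weight between the two sides. An *$\alpha$-approximate motif clustering* is a bipartition whose ratio cut is at most $\alpha$ times the minimum.

### 3.2 The prism motif

The motif $M_k$ has $k$ disjoint edges $u_b\to v_b$, $b\in[k]$, called *rungs*. For every pair $\{b,c\}\subset[k]$ it has a source with directed paths to $u_b$ and $u_c$, and a sink with directed paths from $v_b$ and $v_c$. These paths have length $2k-4$ and are internally disjoint. The anchors are two further vertices, one with an edge to $u_1$ and the other with an edge from $v_1$.

## 4 Results

**Few qubits.** Our main result is the following.

**Theorem 1 (Motif clustering with few qubits).** *For every odd $k\ge21$ there is a constant $c_k>0$ such that the following holds as $d\to\infty$. There is a distribution on graphs with $n=\Theta(d^{2k-2})$ vertices, $\Theta(nd)$ edges and maximum degree $2d$ for which:*

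1. *With probability $1-o(1)$, the graph has $O(n)$ instances of $M_k$.*
2. *Every algorithm with at most $d^{2k-39}$ qubits and at most $c_knd$ queries outputs a $\sqrt d$-approximate motif clustering with probability $o(1)$.*

The permitted number of qubits is $\Theta(m^{1-38/(2k-1)})$, where $m$ is the number of edges. Taking $k$ large gives the statement in the abstract. By Markov's inequality the bound extends to expected query counts. It also applies to computing the motif graph with constant relative errors, or a cut sparsifier of it, since either yields an approximate clustering without further queries.

**Many qubits.** To show that the restriction on qubits is needed, the Appendix adapts the idea of reusing a quantum sample from multiple collision search [BCSS23, BLSS25]. We have not optimised the exponent.

**Theorem 2 (Motif clustering with many qubits).** *Let $M$ have $s$ vertices. Suppose that $G$ has maximum degree $d$ and at most $\mathcal M$ instances, where $1\le\mathcal M\le nd$ is known. The motif graph can be constructed exactly, with high probability, using*

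$$\tilde O\!\left(nd\,(\mathcal M/nd)^{1/(2s^2+2)}\right)$$

*queries and qubits.*

**Summary.** The table compares ordinary clustering with motif clustering of the graphs in Theorem 1. Classical memory is free in every row.

| Task | Qubits | Queries |
|---|---|---|
| Spectral clustering [AdW22] | $O(\log n)$ | $\tilde O(n\sqrt d)$ |
| Clustering by $M_k$, Theorem 1 | up to $\Theta(n^{1-37/(2k-2)})$ | $\Theta(nd)$ |
| Clustering by $M_k$, Theorem 2 | $O(n^{1+1/(2k-2)})$ | $\tilde O(nd^{1-1/(2s^2+2)})$ |

## 5 The hard graphs

From now on $k\ge21$ is odd and $d$ is large. Put

$$q=d^2,\qquad n_0=q^{k-1},\qquad N=\lfloor n_0d/(4k)\rfloor,\qquad K=n_0/d .$$

### 5.1 Construction

**Bundles.** For $b\in[k]$, let $U_b$ and $V_b$ be disjoint copies of $[q]^{[k]\setminus\{b\}}$. The unknown part of the graph is a subset $x$ of $\Omega=\bigcup_b(U_b\times V_b)$. We call $U_b\times V_b$ *block* $b$.

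Choose $\alpha_{bc},\alpha'_{bc}\in[q]$ for each unordered pair $\{b,c\}$. Let $z_b$ be the edge $(u,v)$ in block $b$ with $u[c]=\alpha_{bc}$ and $v[c]=\alpha'_{bc}$ for all $c\ne b$. We call $z=\{z_1,\dots,z_k\}$ a *bundle*, and write $z_A=\{z_b:b\in A\}$.

**Trees.** For each pair $\{b,c\}$ and each $\alpha\in[q]$, add two complete $d$-ary out-trees of depth $2k-4$ with a common root. Their leaf sets are $\{u\in U_b:u[c]=\alpha\}$ and $\{u\in U_c:u[b]=\alpha\}$. Add in-trees on the sets $V_b$ in the same way. Then replace each out-tree root for the pair $\{1,2\}$ by $d$ twins with the same out-neighbours.

**Terminals.** For each $u\in U_1$, add a source terminal $u^-$ and the edge $u^-\to u$. For each $v\in V_1$, add a sink terminal $v^+$ and the edge $v\to v^+$. To *wire* a source terminal to a sink terminal means to add a copy of $M_k$ with these anchors and otherwise new vertices.

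Wire up two disjoint bounded-degree bipartite expanders $X$ and $Y$, each with $n_0$ source terminals and $n_0$ sink terminals. Choose them so that every set $Z$ of at most $n_0$ vertices has at least $|Z|$ boundary edges. The sinks of $Y$ are the terminals $v^+$, and the other vertices of $X$ and $Y$ are new. Also wire a perfect matching from the terminals $u^-$ to the sinks of $X$.

**Ports.** Identify each $U_b$ and $V_b$ with $[d]\times[n_0/d]$, and call the first coordinate the colour $\chi$. An edge $(u,v)\in\Omega$ uses the two *ports* $(u,\chi(v))$ and $(v,\chi(u))$. A set $x\subseteq\Omega$ is *valid* if no two of its edges share a port.

Add dummy copies $\tilde U_b,\tilde V_b$ of $[d]\times[n_0/d]$. For all $i,j,p$, add default edges $(i,p)\to(j,p)$ from $U_b$ to $\tilde V_b$ and from $\tilde U_b$ to $V_b$. There is one default edge per port. For each $(u,v)\in x$, replace the default edges $u\to\tilde v$ and $\tilde u\to v$ of its ports by $u\to v$ and $\tilde u\to\tilde v$.

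For valid $x$ this defines a graph $G_x$ with $\Theta(n_0)$ vertices, $\Theta(n_0d)$ edges and maximum degree $2d$. A replacement only exchanges neighbours of equal colour. Order the vertices with the uncoloured ones first and the others by colour. The degrees are then independent of $x$, and every entry of a sorted list is determined by the content of a single port.

**Lemma 1.** *The instances of $M_k$ in $G_x$ are the wired copies and, for each bundle $z\subseteq x$, exactly $d$ instances with anchors $u^-,v^+$, where $z_1=(u,v)$.*

*Proof.* Every edge of $M_k$ away from the anchors lies on a directed path of length $4k-7$. In $G_x$, such a path either lies in the non-anchor part of a wired copy, or runs from a root through an edge of $x$ to a root. The non-anchor part of $M_k$ is connected. An instance is therefore a wired copy, or has all its rungs in $x$ and its paths in the trees.

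Consider the second case. A vertex of $U_b$ has one tree parent for each $c\ne b$, and the tail of a rung must use each of them exactly once. Rungs in different blocks $b,c$ can be joined only through a root for $\{b,c\}$. So if one rung lies in block $b$, every other block contains at most one rung. The blocks are thus all distinct or all equal.

If they were all equal, the roots would give a proper edge colouring of the complete graph on $k$ vertices with $k-1$ colours. This is impossible for odd $k$. Hence the blocks are distinct, and the rungs form a bundle. The anchors must be the terminals attached to its first edge, and only the choice of a twin remains. All these copies are induced. ∎

### 5.2 The input distribution

Choose bundles $z^1,\dots,z^N$ uniformly at random, conditioned on no two sharing a port. We call their indices *slots*. Each side of each block has $n_0d$ ports, and a uniform bundle uses a uniform one of them. Since $2kN/(n_0d)\le1/2$, we have:

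> $(\ast)$ Given the other slots, $z^i$ is uniform on a set containing at least half of all bundles.

For $0\le F\le 2K$, define the distribution $\mu_F$ as follows. The first $F$ slots are *full*, with state $A_i=[k]$. Every other slot independently receives a uniform proper subset $A_i\subsetneq[k]$ as its state. The input is $x=\bigcup_i z^i_{A_i}$. Theorem 1 uses $\mu_K$.

**Lemma 2.** *Under $\mu_K$, with probability $1-o(1)$, the set $x$ contains at most $2K$ bundles.*

*Proof.* A bundle other than $z^1,\dots,z^K$ takes its edges from $p\ge2$ slots, according to a partition of $[k]$ into $p$ parts. This partition separates at least $(p-1)k-\binom p2$ pairs. Each separated pair requires two agreements of coordinates, and for independent bundles these agreements are independent events of probability $1/q$. By $(\ast)$, the joint law of $p$ slots has density at most $2^p$ relative to independent bundles. The expected number of additional bundles is therefore at most

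$$O(1)\sum_{p=2}^k d^{\,p(2k-1)-4(p-1)k+2p(p-1)}.$$

The exponent is convex in $p$, with values $2$ and $k$ at the endpoints. The expectation is $O(d^k)=o(K)$, and Markov's inequality applies. ∎

Since $2Kd=O(n)$, Lemmas 1 and 2 prove the first part of Theorem 1.

### 5.3 From clusters to bundles

Name the sides of a bipartition of the $5n_0$ terminals so that $W$ contains at least half of $Y$. Let $\Lambda(W)$ be the set of bundles whose first edge $(u,v)$ has $u^-\in W$ or $v^+\notin W$. Call a set of bundles *small* if it contains at most a $3/\sqrt d$ fraction of all bundles.

**Lemma 3.** *Let $x$ be drawn from $\mu_K$ and contain at most $2K$ bundles. If $(W,\overline W)$ is a $\sqrt d$-approximate motif clustering, then $\Lambda(W)$ is small and contains at least half of $z^1,\dots,z^K$.*

*Proof.* The set consisting of $Y$ and the terminals $u^-$ adjacent to it in the motif graph has cut at most $2K$. Both it and its complement have at least $2n_0$ vertices. The optimum is thus at most $2K/n_0=2/d$. So $(W,\overline W)$ has ratio cut at most $2/\sqrt d$, which gives $\operatorname{cut}(W)\le 2.5\,n_0/\sqrt d$.

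If $\overline W$ contained at most half of $X$, expansion and the matching would give $|\overline W|\le2\operatorname{cut}(W)$, and the ratio cut would be at least $1/2$. Hence $W$ contains less than half of $X$. Expansion and the matching now give

$$|\{u:u^-\in W\}|+|\{v:v^+\notin W\}|\le\operatorname{cut}(W),$$

so $\Lambda(W)$ is small. Each full slot outside $\Lambda(W)$ contributes $d$ to the cut, so there are at most $2.5K/\sqrt d\le K/2$ such slots. ∎

The second part of Theorem 1 now follows from the next proposition, on replacing $\Lambda(W)$ by the empty set whenever it is not small.

**Proposition 1.** *There is a constant $\delta=\delta(k)>0$ with the following property. Suppose an algorithm with $S=n_0/d^{37}$ qubits makes at most $\delta N$ queries and outputs a small set $\Lambda$. Under $\mu_K$, the probability that $\Lambda$ contains at least half of $z^1,\dots,z^K$ is $e^{-\Omega(K)}$.*

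## 6 Motif clustering with few qubits

We bound the probability of each record by a product with one factor per segment of the computation. After smoothing, the effect of a new bundle on each factor is almost determined by the effects of its proper subsets. The same then holds for the product. Proper subsets have little effect on the product, because the input already contains far more of them than the algorithm makes queries. So every record remains plausible when further bundles are planted, which prevents the algorithm from locating many of them.

Segmenting a computation and guessing its memory are standard, as is the use of Chebyshev polynomials [KŠdW07]. Lemma 4 is a hybrid argument [BBBV97] with exponential weights, in the spirit of [Špa08]. Comparing the weights of one transcript under different numbers of solutions is familiar from lower bounds for set disjointness [Kla10]. The main new steps are Lemmas 5 and 6.

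We use the parameters

$$t=Sd^3,\qquad D=n_0/d^4,\qquad \gamma=d^{-27},\qquad \eta=d^{-6}.$$

They satisfy $t^2/(\gamma D)=t\sqrt\eta=S$ and $t/(\gamma D)=d^{-3}$. Pad the algorithm to $L=\lceil\delta N/t\rceil\le d^{35}$ segments of $t$ queries each.

### 6.1 Removing the quantum memory

Extend the query unitary $O(x)$ to all $x\subseteq\Omega$ by treating a port used by several edges as unused. Assign every list position to the port that determines it, and all other query addresses to an arbitrary port. Let $\Pi_h$ project onto the queries assigned to port $h$. Then $O(x)$ commutes with $\Pi_h$, and $O(x)\Pi_h$ depends only on the edges of $x$ at $h$.

A vector-valued function of $x$ is *$t$-local* if each coordinate is a linear combination of functions that each depend only on the edges at $t$ ports.

By refining outcomes, we may assume that each has a single Kraus operator. The final record is $\tau=(o_1,\dots,o_L)$, where $o_l$ lists the outcomes of segment $l$. Given the earlier record, a segment with outcome $o$ acts by a $2^S\times2^S$ matrix $\mathsf K_o(x)$. Regard $g_o(x)=2^{-S/2}\mathsf K_o(x)$ as a vector with the Frobenius norm. By submultiplicativity,

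$$\Pr[\tau\mid x]\le 2^{SL}\prod_{l=1}^L\|g_{o_l}(x)\|^2. \tag{1}$$

Here and below we suppress the dependence of each factor on the earlier record.

The vector $\psi(x)=\bigoplus_og_o(x)$ is obtained by running the segment on half of a maximally entangled state and storing its outcomes coherently. Thus

$$\psi(x)=Q_tO(x)\cdots Q_1O(x)\psi_0 \tag{2}$$

for a unit vector $\psi_0$ and isometries $Q_1,\dots,Q_t$. In particular, every $g_o$ is $t$-local.

### 6.2 Differences of a single segment

For $E\subseteq\Omega$ and $A\subseteq[k]$, define

$$\partial_Ef(x)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}f(x\cup E'),\qquad r(A)=\min(|A|,3).$$

The next lemma expresses that the first three edges of a bundle must each be found by a separate search.

**Lemma 4.** *Let $\psi$ have the form (2). Fix $x\subseteq\Omega$ and nonempty $A_1,\dots,A_j\subseteq[k]$. For independent uniform bundles $z^1,\dots,z^j$,*

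$$\mathbb E\,\big\|\partial_{z^1_{A_1}}\cdots\partial_{z^j_{A_j}}\psi(x)\big\|^2\le e^S\prod_{i=1}^jC_0\gamma^{r(A_i)},\qquad C_0=2^{4k}e^{10}.$$

*Proof.* Let $I=\{(i,b):b\in A_i\}$, and for $H\subseteq I$ put $x_H=x\cup\{z^i_b:(i,b)\in H\}$. The vector to be bounded is $\sum_H(-1)^{|I\setminus H|}\psi(x_H)$.

Given a set $P$ of ports, call $(i,b)\in I$ *exposed* if $z^i_b$ uses a port in $P$. Call it *visible* if it is exposed or if bundle $i$ has at least three exposed indices. The *view* of $P$ consists of the visible indices and their edges. It determines the views of all subsets of $P$. Put

$$r_P=\sum_i\min(3,\ \text{number of exposed indices of bundle }i).$$

Fix $H$, and let $O_P$ be the query unitary for $x$ together with the visible edges indexed by $H$. Set $\phi^0_\emptyset=\psi_0$ and $\phi^0_P=0$ for $P\neq\emptyset$, and define

$$\phi^p_P=Q_p\Big(O_P\phi_P^{p-1}+\sum_{h\in P}(O_P-O_{P\setminus h})\Pi_h\phi^{p-1}_{P\setminus h}\Big).$$

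Since $O_{P\cup h}\Pi_h=O(x_H)\Pi_h$ for all $P$ and $h$, induction gives $\sum_P\phi^t_P=\psi(x_H)$. The vector $\phi^p_P$ depends only on the view of $P$ and on the visible part of $H$. The term for $h$ vanishes unless $r_P>r_{P\setminus h}$. So $\phi_P^p\ne0$ implies that $|P|\le t$ and that every port of $P$ is used by one of the bundles.

Define $\Phi_p^2=\mathbb E\sum_P\gamma^{-r_P}\|\phi_P^p\|^2$, so that $\Phi_0=1$. The triangle inequality and the orthogonality of the $\Pi_h$ give

$$\Phi_p\le\Phi_{p-1}+2\Big(\mathbb E\sum_P\sum_{h\notin P}\mathbf 1[r_{P\cup h}>r_P]\,\gamma^{-r_{P\cup h}}\|\Pi_h\phi_P^{p-1}\|^2\Big)^{1/2}.$$

Condition on the view of a set $P$ with $|P|\le t$. The bundles remain independent. Consider one with at most two exposed indices. Given the exposed edges, each endpoint of any other edge has at least $k-3$ free coordinates. That edge therefore uses any given port with probability at most $q^{-(k-3)}=1/D$.

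The remaining condition, that the unexposed edges avoid $P$, has probability at least $1-t/D\ge1/2$, because each port belongs to a single block. Thus $h$ exposes a new index of this bundle with conditional probability at most $2/D$, and it never exposes two. With $y=2j/(\gamma D)$, it follows that

$$\mathbb E\big[\mathbf 1[r_{P\cup h}>r_P]\,\gamma^{r_P-r_{P\cup h}}\ \big|\ \text{view of }P\big]\le\Big(1+\frac2{\gamma D}\Big)^j-1\le e^y-1 .$$

Hence $\Phi_p\le(1+2\sqrt{e^y-1})\Phi_{p-1}\le e^{y/2+2\sqrt y}\Phi_{p-1}$. Since $ty\le2j$ and $4t\sqrt y=4\sqrt{2jS}\le8j+S$, we obtain $\Phi_t^2\le e^{10j+S}$.

Now take the alternating sum over $H$. If $r_P<\sum_ir(A_i)$, some index is invisible and the terms for $P$ cancel. For fixed bundles, at most $2^{kj}\cdot2^{2kj}$ nonzero terms $(H,P)$ remain, all with $r_P=\sum_ir(A_i)$. By Cauchy–Schwarz, the required expectation is at most $2^{3kj}\cdot2^{kj}\,\gamma^{\sum_i r(A_i)}e^{10j+S}$. ∎

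### 6.3 Smoothing

Lemma 4 bounds a sum over outcomes. We now obtain bounds for each outcome separately, at a cost comparable to that of guessing the memory. Let $\beta=2^{k+1}C_0\gamma=O(d^{-27})$.

**Lemma 5.** *For each segment there are $t$-local functions $\bar g_o$, with values in Hilbert spaces, such that the following hold for all $x\subseteq\Omega$ and all outcomes $o$.*

1. *$\sum_o\|\bar g_o(x)\|^2\le e^{O(S)}$.*
2. *If $x$ is valid, then $\|g_o(x)\|\le\|\bar g_o(x)\|$.*
3. *For nonempty $A\subseteq[k]$ and a uniform bundle $z$, we have $\mathbb E_z\|\partial_{z_A}\bar g_o(x)\|^2\le\beta^{r(A)}\|\bar g_o(x)\|^2$.*
4. *For every $e\in\Omega$, we have $\|\bar g_o(x\cup\{e\})\|^2\ge\eta\|\bar g_o(x)\|^2$.*

*Proof.* Define

$$g'_o(x)=\bigoplus_{j\ge0}\ \bigoplus_{A_1,\dots,A_j\ne\emptyset}\beta^{-\sum_ir(A_i)/2}\ \partial_{z^1_{A_1}}\cdots\partial_{z^j_{A_j}}g_o(x).$$

Each summand is regarded as a function of $j$ independent uniform bundles, with the $L^2$ norm. By Lemma 4,

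$$\sum_o\|g'_o(x)\|^2\le e^S\sum_{j\ge0}(2^kC_0\gamma/\beta)^j=2e^S .$$

The summand with $j=0$ is $g_o(x)$. Property 3 holds for $g'_o$, because $\beta^{-r(A)}\mathbb E_z\|\partial_{z_A}g'_o(x)\|^2$ is exactly the contribution to $\|g'_o(x)\|^2$ of the sequences that begin with $A$.

Next choose $\theta$ uniformly in $[\eta,1]$, and obtain $R\subseteq\Omega$ by deleting each edge independently with probability $\theta$. Define

$$\bar g_o(x)=\sqrt\kappa\;g'_o(x\cap R),\qquad\kappa=32t^2e^{5S},$$

regarded as a function of $R$ with the $L^2$ norm. Unions and intersections with fixed sets act on each port separately, so $\bar g_o$ is $t$-local. Property 1 holds because $\log t=O(S)$.

For fixed $R$, the difference $\partial_{z_A}\bar g_o(x)$ equals $\sqrt\kappa\,(\partial_{z_A}g'_o)(x\cap R)$ if $z_A\subseteq R$, and vanishes otherwise. This gives property 3.

For property 4 we may assume $e\notin x$. Given $\theta$ and $x\cap R$, the event $e\notin R$ has probability $\theta\ge\eta$, and on this event the two vectors agree.

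For property 2, let $x$ be valid and put $f(\theta)=\mathbb E[\|g_o(x\cap R)\|^2\mid\theta]$. Each port carries at most one edge of $x$, so $f$ is a polynomial of degree at most $2t$. It is nonnegative on $[0,1]$, and $f(0)=\|g_o(x)\|^2$. Let $f_{\max}$ be its maximum on $[\eta,1]$. The extremal property of Chebyshev polynomials and Markov's inequality for derivatives [Riv90] give

$$f(0)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^{2t}f_{\max}\le e^{5S}f_{\max},\qquad \max_{[\eta,1]}|f'|\le\frac{8t^2}{1-\eta}f_{\max}.$$

The second inequality shows that $f\ge f_{\max}/2$ on at least a $1/(16t^2)$ fraction of $[\eta,1]$. Hence $f(0)\le\kappa\,\mathbb E_\theta f(\theta)\le\|\bar g_o(x)\|^2$. ∎

The next lemma uses $k\ge3$ in an essential way. A bound of order $\beta$ would be too large to sum over the $L$ segments, whereas the exponent $3/2$ is enough.

**Lemma 6.** *Let $g=\bar g_o$, suppose that $g(x)\neq0$, and put*

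$$J(z)=\sum_{A\subseteq[k]}(-1)^{k-|A|}\log\|g(x\cup z_A)\|^2 .$$

*For a uniform bundle $z$,*

$$\mathbb E_z\min(1,|J(z)|)=O(\eta^{-1/2}q\,\beta^{3/2})=O(d^{-35.5}).$$

*Proof.* By property 4, all the logarithms are finite. Normalise so that $\|g(x)\|=1$. For nonempty $A$, put $\rho_A=\|\partial_{z_A}g(x)\|$, and write $\rho_a$ for $\rho_{\{a\}}$. Let

$$\Sigma=\sum_{|A|\ge3}\rho_A+\sum_{|A|\ge2,\ B\ne\emptyset}\rho_A\rho_B+\sum_{a\ne b}\sum_c\rho_a\rho_b\rho_c .$$

For $a\ne b$, the pair $(z_a,z_b)$ has density at most $q^2$ relative to two independent uniform edges of these blocks. Hence $\mathbb E\rho_a^2\rho_b^2\le q^2\beta^2$. Property 3 and Cauchy–Schwarz now give $\mathbb E\Sigma=O(q\beta^{3/2})$. It remains to show that $\min(1,|J|)=O(\eta^{-1/2}\Sigma)$ for every $z$. Let $c_0=2^{-k-1}$.

*Case 1: $\rho_A>c_0$ for some $|A|\ge2$.* Then $\Sigma\ge c_0^2$, and the claim is immediate.

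*Case 2: $\rho_a>c_0$ for some $a$.* Then $\sigma=\sum_{B\not\subseteq\{a\}}\rho_B$ is at most $\Sigma/c_0^2$. Since $g(x\cup z_A)=\sum_{B\subseteq A}\partial_{z_B}g(x)$, property 4 gives

$$\|g(x\cup z_A)-g(x\cup z_{A\cap\{a\}})\|\le\sigma\le\sigma\eta^{-1/2}\|g(x\cup z_{A\cap\{a\}})\| .$$

We may assume that $\sigma\eta^{-1/2}\le1/2$, since otherwise the claim is immediate. Replacing $z_A$ by $z_{A\cap\{a\}}$ then changes each term of $J$ by $O(\sigma\eta^{-1/2})$, and makes the alternating sum zero.

*Case 3: $\rho_A\le c_0$ for all nonempty $A$.* For $y\in[0,1]^k$, put $G(y)=\sum_B\partial_{z_B}g(x)\prod_{b\in B}y_b$. Then $\|G(y)\|\ge1/2$, and

$$J=\int_{[0,1]^k}\frac{\partial^k}{\partial y_1\cdots\partial y_k}\log\|G(y)\|^2\,dy .$$

On $\|w\|\ge1/2$, the derivatives of $\log\|w\|^2$ of orders $1$ to $k$ are bounded independently of the dimension. The mixed derivative of $G$ in the variables indexed by $A$ has norm at most $\sum_{B\supseteq A}\rho_B$. By the chain rule, $|J|$ is bounded by $O(1)$ products $\rho_{B_1}\cdots\rho_{B_p}$ with $B_1\cup\dots\cup B_p=[k]$.

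Each such product involves a set of size at least three, or a set of size two together with another set, or three distinct singletons. Its other factors are at most one. Thus $|J|=O(\Sigma)$. ∎

### 6.4 Planting one more bundle

For a record $\tau$, define $\Gamma_\tau(x)=\bigotimes_{l=1}^L\bar g_{o_l}(x)$. This function is $Lt$-local. Equation (1) and Lemma 5 give, for valid $x$,

$$\Pr[\tau\mid x]\le e^{o(K)}\|\Gamma_\tau(x)\|^2,\qquad\sum_\tau\|\Gamma_\tau(x)\|^2\le e^{o(K)}. \tag{3}$$

The second bound follows by summing over $o_L,\dots,o_1$ in this order, and both use $SL\le n_0/d^2=o(K)$.

**Lemma 7.** *For a sufficiently small constant $\delta$ and large $d$, the following holds. Let $\tau$ be any record, $\Lambda$ a small set, $F<2K$, and $\mathcal E$ an event determined by $z^1,\dots,z^F$. Then*

$$\mathbb E_{\mu_{F+1}}\big[\mathbf 1_{\mathcal E}\,\mathbf 1[z^{F+1}\notin\Lambda]\,\|\Gamma_\tau(x)\|^2\big]\ \ge\ 0.9\ \mathbb E_{\mu_F}\big[\mathbf 1_{\mathcal E}\|\Gamma_\tau(x)\|^2\big].$$

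*Proof.* Denote the expectation on the right by $Z$, and assume $Z>0$. Write $z=z^{F+1}$, let $x^0$ be the set of edges supplied by the other slots, and put $\Gamma_A=\Gamma_\tau(x^0\cup z_A)$.

First fix all $N$ bundles. The content of each port then depends on the state of at most one slot. So $\Gamma_\tau$ has degree at most $Lt$ in the independent states $A_{F+1},\dots,A_N$. Let $\mathbb E_i$ average over $A_i$. The Efron–Stein decomposition [O'D14, Chapter 8] bounds the total influence by the degree:

$$\sum_{i>F}\mathbb E\|\Gamma_\tau-\mathbb E_i\Gamma_\tau\|^2\le Lt\ \mathbb E\|\Gamma_\tau\|^2 .$$

Multiply by $\mathbf 1_{\mathcal E}$ and average over the bundles. The slots $i>F$ are exchangeable, and $Lt/(N-F)\le2\delta$. The term for slot $F+1$ is therefore at most $2\delta Z$. Its state is uniform on fewer than $2^k$ values, so

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Gamma_A-\Gamma_\emptyset\|^2\big]\le2^{k+2}\delta Z\qquad\text{for all }A\subsetneq[k]. \tag{4}$$

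Now $Z$ is the average of $\mathbb E[\mathbf 1_{\mathcal E}\|\Gamma_A\|^2]$ over the proper subsets $A$. For small $\delta$, (4) thus implies $\mathbb E[\mathbf 1_{\mathcal E}\|\Gamma_\emptyset\|^2]\ge0.99Z$.

Let $\nu$ be the probability measure obtained by reweighting $\mu_F$ with $\mathbf 1_{\mathcal E}\|\Gamma_\emptyset\|^2$. For small $\delta$, (4) and Markov's inequality show that, with $\nu$-probability at least $0.99$,

$$\Big|\log\frac{\|\Gamma_A\|^2}{\|\Gamma_\emptyset\|^2}\Big|\le\frac{2^{-k}}{100}\qquad\text{for all }A\subsetneq[k]. \tag{5}$$

The reweighting does not involve $z$, so $(\ast)$ still holds for $z$ under $\nu$. Every factor of $\Gamma_\emptyset$ is nonzero $\nu$-almost surely. Let $J_l$ be the quantity of Lemma 6 for the $l$-th factor at $x^0$. Then

$$\mathbb E_\nu\sum_{l=1}^L\min(1,|J_l(z)|)=O(Ld^{-35.5})=o(1),\qquad \nu(z\in\Lambda)\le6/\sqrt d .$$

So with $\nu$-probability at least $0.98$, we have (5), $z\notin\Lambda$ and $\sum_l|J_l(z)|\le0.01$. Norms multiply under tensor products, which gives

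$$\log\frac{\|\Gamma_{[k]}\|^2}{\|\Gamma_\emptyset\|^2}=\sum_lJ_l(z)-\sum_{A\subsetneq[k]}(-1)^{k-|A|}\log\frac{\|\Gamma_A\|^2}{\|\Gamma_\emptyset\|^2}\ \ge\ -0.02$$

on this event. The left-hand side of the lemma equals $\mathbb E[\mathbf 1_{\mathcal E}\mathbf 1[z\notin\Lambda]\|\Gamma_{[k]}\|^2]$. It is therefore at least $0.99\cdot0.98\cdot e^{-0.02}Z\ge0.9Z$. ∎

### 6.5 Proof of Proposition 1

Let $\Lambda_\tau$ be the output on record $\tau$. For $j\le F\le2K$, define

$$w_j(F)=\sum_\tau\mathbb E_{\mu_F}\Big[\|\Gamma_\tau(x)\|^2\ \mathbf 1[z^1,\dots,z^j\in\Lambda_\tau]\ \mathbf 1[z^{j+1},\dots,z^F\notin\Lambda_\tau]\Big].$$

Let $j\le K$. Applying Lemma 7 to each record gives $w_j(2K)\ge0.9^Kw_j(K)$.

On the other hand, the full slots are exchangeable, and the $\binom{2K}j$ choices of which $j$ of them lie in $\Lambda_\tau$ are disjoint events. By (3), $\binom{2K}jw_j(2K)\le e^{o(K)}$.

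Using (3) once more, the probability under $\mu_K$ that exactly $j$ full slots lie in the output is at most

$$e^{o(K)}\binom Kjw_j(K)\le e^{o(K)}\,0.9^{-K}\,\frac{\binom Kj}{\binom{2K}j}\le e^{o(K)}\,0.9^{-K}\,2^{-j}.$$

The sum over $j\ge K/2$ is at most $e^{o(K)}(0.9\sqrt2)^{-K}=e^{-\Omega(K)}$. This proves Proposition 1, and with it Theorem 1. ∎

## 7 Conclusion

Ordinary spectral clustering needs only logarithmically many qubits to avoid reading the graph. We have shown that motif clustering can need $n^{1-\epsilon}$, however much classical memory is available. This does not conflict with the speedups of [CLN21], which reduce the time spent enumerating instances. It shows that, on the graphs of Theorem 1, no algorithm with few qubits has run-time sublinear in the input.

Our motifs are large and directed, and we have not optimised the constants. The main question left open is whether the conclusion holds for triangles. Lemma 4 relies on three edges of an instance being hard to find from one another, whereas the edges of a triangle can be found by a local search.

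## Appendix A: Motif clustering with many qubits

We prove Theorem 2. Put $r=s^2$. To each instance associate a *certificate* of at most $r$ list entries. For every pair $u<v$ of its vertices, take the entry for $v$ in the list of $u$. If there is none, take the at most two entries next to the place where $v$ would appear. Since the lists are sorted, these entries determine the subgraph induced on the instance.

Let $B=\lceil(nd/\mathcal M)^{1/(2r+2)}\rceil$, and split the list positions into $O(nd/B)$ groups of size at most $B$. For each group $P$, prepare $r$ registers in the state

$$|\phi_P\rangle=|P|^{-1/2}\sum_{i\in P}|i\rangle|\text{entry }i\rangle .$$

This takes $\tilde O(nd/B)$ queries and qubits. Then repeat the following round $O(B^r\log n)$ times.

1. Measure the set of instances whose whole certificate appears in the registers, and record it. This uses no queries.
2. Use Grover search to find all registers that fail the projective test for their initial state, and prepare those registers again.

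Suppose a round starts with all registers in their initial states. Each instance is then recorded with probability at least $B^{-r}$. The measurement acts only on registers whose group meets a certificate, and there are at most $r^2\mathcal M$ of these.

The tests in step 2 commute, and each costs $O(1)$ queries. On each of their joint eigenspaces, the search acts as it would on a classical string with at most $r^2\mathcal M$ marked positions. It finds all of them, with inverse-polynomial error, in $\tilde O(\sqrt{nd\mathcal M})$ queries [BBHT98]. Preparing them again costs $O(\mathcal M)$ queries and restores the initial state.

With high probability, every instance is recorded in some round. The total number of queries is

$$\tilde O\big(nd/B+B^r\sqrt{nd\mathcal M}\big)=\tilde O\big(nd\,(\mathcal M/nd)^{1/(2r+2)}\big). \qquad ∎$$

## References

- [AdW22] S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. *SIAM J. Comput.*, 2022. arXiv:1911.07306.
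- [AGK26] A. Ambainis, A. Gilyén, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803.
- [Amb07] A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM J. Comput.*, 2007.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- [BBHT98] M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.*, 1998.
- [BCSS23] X. Bonnetain, A. Chailloux, A. Schrottenloher, Y. Shen. Finding many collisions via reusable quantum walks. *EUROCRYPT*, 2023.
- [BGL16] A. Benson, D. Gleich, J. Leskovec. Higher-order organization of complex networks. *Science*, 2016.
- [BLSS25] X. Bonnetain, J. Loyer, A. Schrottenloher, Y. Shen. A tight quantum algorithm for multiple collision search. arXiv:2509.13909.
- [CLN21] C. Cade, F. Labib, I. Niesen. Quantum motif clustering. arXiv:2111.13222; *Quantum*, 2023.
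- [CMY26] Y. Chen, A. Mukherjee, M. Yang. Quantum query lower bounds for triangle-listing and spanners. arXiv:2609.37091.
- [Col26] Fast quantum algorithms for collision finding require exponential memory. arXiv:2612.37740.
- [GJX26] M. Gao, Z. Ji, Z. Xie. Quantum query advantage requires space. arXiv:2609.29497.
- [GZ26] A. S. Gilani, X. Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263.
- [HHL26] Z. Hao, Z. Huang, Q. Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763.
- [HLS24] Y. Hamoudi, Q. Liu, M. Sinha. The NISQ complexity of collision finding. *EUROCRYPT*, 2024.
- [HM23] Y. Hamoudi, F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. *ACM Trans. Comput. Theory*, 2023.
- [JP26] S. Jiang, P. Peng. Quantum algorithms for triangle cut sparsification. arXiv:2606.06287.
- [Kla10] H. Klauck. A strong direct product theorem for disjointness. *STOC*, 2010.
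- [KŠdW07] H. Klauck, R. Špalek, R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.*, 2007.
- [MZ26] F. Magniez, S. Zur. Tight time-space lower bounds for collision finding and element distinctness under label symmetry. arXiv:2609.10808.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Riv90] T. Rivlin. *Chebyshev Polynomials*. Second edition, Wiley, 1990.
- [Špa08] R. Špalek. The multiplicative quantum adversary. *CCC*, 2008.
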